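# The Preview Needed to Encircle Multiple Targets with Smooth Patterns Using Range-only Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far encirclement with any smooth pattern extends from one target to a group. A constant-speed robot must circle $n$ stationary targets while its distance to the nearest one follows a bounded reference. The disks of the smallest reference radius about the targets are assumed to form a connected set. Already for three targets, zero steady-state error can be impossible for every deterministic causal controller, however slow the reference and however fast the robot turns. For a generic group and sufficiently slow references, we find the exact preview threshold for zero range error. It is half the time needed to travel around the longest pocket that the growing disks close off. Below the threshold, delaying the reference is optimal to first order in the reference speed. For every group and every reference speed below that of the robot, a preview linear in $n$ suffices, and this order cannot be improved. The controllers assume noise-free ranges and exact kinematics, and they use an unbounded turning rate to make the error exactly zero.

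## 1 Introduction

A robot that guards or monitors a target is often asked to travel around it at a prescribed distance. When no positioning system is available, this must be done from range measurements.

If there is one target and the distance is constant, the problem is well understood. Solutions include the sliding mode law of Matveev et al. (2011), the geometrical law of Cao (2015) and the PD-like law of Dong et al. (2020). Recent work adds several robots and safety constraints (Singh et al. 2026).

If the distance is a time-varying reference $r(t)$, Dong, You and Song (2019) obtain zero steady-state error for any smooth pattern that is slower than the robot, under conditions on the gains and the initial heading. Their controller uses only the current values of $r$, $\dot r$ and $\ddot r$. They name multiple targets as a motivation for time-varying patterns, and they simulate their controller on the distance to the nearest target. Their analysis covers a single target.

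If there are several targets, the closest work is Matveev et al. (2017), which treats circumnavigation at a fixed distance by boundary tracking. To our knowledge, the achievable accuracy for several targets and a time-varying pattern has not been determined.

We show that the single-target guarantee fails for groups, and that preview of the reference restores zero range error. The obstruction is geometric. When $r$ is small, the robot must enter the bays of the group. If $r$ then grows, the mouth of a bay can close behind it. For connected groups of stationary targets we prove the following.

1. A preview linear in $n$ gives zero steady-state range error under the same speed condition as for one target. In contrast, suppose that the largest reference value is at most twice the smallest. Then for any fixed preview there is a group on which no controller does better than ignoring the reference.
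2. A generic group has an explicit preview threshold $T$. With preview $\tau\le T$ and reference speed $r_v\to0$, the optimal error is $r_v(T-\tau)+o(r_v)$. With $\tau>T$, it is zero for small $r_v$.
3. The largest threshold among generic groups of at most $n$ targets is linear in $n$, with a leading constant that we determine.

The lower bounds hold even for an omnidirectional robot that knows all positions. The controllers use only ranges, but rely on an exact model, and on unbounded turning for exactly zero error.

Section 2 states the problem and Section 3 develops the controller. Section 4 treats all groups and pattern speeds, and Section 5 finds the threshold. Section 6 gives examples, including the extremal groups, and Section 7 concludes.

## 2 Problem Formulation

The robot has constant speed $v_c$ and obeys
$$\dot p(t)=v_c[\cos\theta(t),\sin\theta(t)]',\qquad \dot\theta(t)=u(t).\tag{1}$$
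Fix $0<r_-<r_+$, $0<r_v<v_c$ and $r_a>0$. A *pattern* is a smooth function $r:\mathbb R\to[r_-,r_+]$ with $|\dot r|\le r_v$ and $|\ddot r|\le r_a$.

A *group* is a set $P=\{p_1,\dots,p_n\}\subset\mathbb R^2$ such that the open disks of radius $r_-$ about its points have a connected union. The robot measures
$$d(t)=\delta(p(t)),\qquad \delta(x):=\min_i\|x-p_i\|.$$
We write $\Omega_\rho$ for the unbounded component of $\{\delta>\rho\}$, and $a_+=\max\{a,0\}$.

A *controller with preview* $\tau\ge0$ is a deterministic rule that chooses a locally bounded $u(t)$ from the ranges up to time $t$ and the pattern up to time $t+\tau$. Its closed loop is assumed to be well posed. A law that uses $r(t)$, $\dot r(t)$ and $\ddot r(t)$ has $\tau=0$.

A controller *encircles* $P$ if, for all initial states and patterns, the robot eventually avoids the targets and its continuous polar angle about each target is unbounded. We study
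$$E(P,\tau):=\inf\ \sup\ \limsup_{t\to\infty}|d(t)-r(t)|.\tag{2}$$
The infimum is over controllers with preview $\tau$ that encircle $P$. The supremum is over initial states and patterns.

Dong, You and Song also require $\dot d-\dot r\to0$. Our lower bounds apply all the more to that objective. Our controllers regulate the range error only.

## 3 Controller Design

The controller locates the targets, plans the motion of a virtual point, and follows that point.

### 3.1 Range-only tracking of a virtual point

A *planner with preview* $\tau$ computes a point $y(t)$ from $P$ and the pattern up to time $t+\tau$, with speed at most some $v_y<v_c$. It is *exact* if $\delta(y(t))\equiv r(t)$ and the polar angle of $y$ about every target tends to $+\infty$.

**Lemma 1.** *For every planner there is a controller with the same preview, given neither $P$ nor $n$, such that $\|p(t)-y(t)\|\to0$. Under a constraint $|u|\le\bar u$, one can achieve*
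$$\limsup_{t\to\infty}\|p(t)-y(t)\|\le \frac{8\pi v_c^2}{\bar u\,(v_c-v_y)}.\tag{3}$$

**Proof.** By integrating (1), the robot knows its pose in its initial frame. It can also steer to any pose.

*Locating the targets.* To probe a point $x$, the robot flies a circle starting at $x$. If the circle has center $c$ and radius $R$, then along it
$$\|p-p_i\|^2=R^2+\|c-p_i\|^2+2R\,(c-p_i)'[\cos\vartheta,\sin\vartheta]'.$$
Two of these sinusoids agree at no more than two angles. Hence $d^2$ coincides with one of them on an initial arc, and its coefficients reveal a target nearest to $x$.

Let $Q\ne\emptyset$ be the set of targets found so far. Take a square containing the $2r_-$-neighborhood of $Q$, divide it into the Voronoi cells of $Q$, and probe all their vertices. If $Q\ne P$, connectedness gives a target $q'\notin Q$ in the cell of some $q\in Q$. The affine function $\|x-q'\|^2-\|x-q\|^2$ is negative at $q'$, and hence at a vertex of that cell. The probe at this vertex finds a new target. We repeat until nothing new is found, and then $Q=P$.

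*Following $y$.* Let $\|x'-x\|<v_c\Delta$ and $R=(v_c\Delta-\|x'-x\|)/(4\pi)$. The robot can go from $x$ to $x'$ in time exactly $\Delta$. It turns left with radius $R$ until it heads along $x'-x$, travels straight for $\|x'-x\|$, and turns left again until the total turn is $4\pi$.

Set $\tilde v=(v_y+v_c)/2$ and $t_{k+1}-t_k=\Delta_k=1/k$. On $[t_k,t_{k+1}]$, move to the point nearest to $y(t_k)$ within distance $\tilde v\Delta_k$ of $p(t_k)$. The gap $g_k=\|p(t_{k+1})-y(t_k)\|$ satisfies
$$g_k\le(g_{k-1}+v_y\Delta_{k-1}-\tilde v\Delta_k)_+,$$
so it is eventually zero. From then on, $\|p-y\|\le v_c\Delta_k$ on $[t_k,t_{k+1}]$.

For (3), use the constant step $\Delta=8\pi v_c/(\bar u(v_c-v_y))$, which gives $R\ge v_c/\bar u$. ∎

Since $\delta$ is 1-Lipschitz, an exact planner gives encirclement with zero steady-state error. An exact planner with preview $\tau'\ge\tau$ can also be run on the delayed pattern $r(t-\tau'+\tau)$. This needs only preview $\tau$, so
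$$E(P,\tau)\le r_v(\tau'-\tau).\tag{4}$$

### 3.2 Planning on the Voronoi diagram

Take a circle $C$ that encloses the targets and all Voronoi vertices, with $\delta>2r_+$ on and outside $C$. Clip the Voronoi cells to its disk. The cell boundaries form a connected plane graph.

Take also a Euclidean minimum spanning tree of $P$. Its edges are shorter than $2r_-$. The closed disk with such an edge as diameter contains no third target, since otherwise an exchange would shorten the tree. Thus the midpoint of each tree edge lies inside a Voronoi edge.

Cut the graph at these $n-1$ midpoints, so that each becomes two leaves. Every cut merges two different faces. The graph therefore stays connected and ends with one bounded face. It now consists of $C$ and of trees rooted on $C$, with $\delta<r_-$ at every leaf. In these trees, *below* means away from the root.

A *spoke* is a segment from a target to a point on the boundary of its cell, called the *tip*. In the *tour*, the tip walks counterclockwise around the bounded face and the spoke rotates at a constant rate $\omega$. Each cell is swept once, so a lap takes $2\pi n/\omega$.

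For a tree point $x$, the *excursion below* $x$ is the part of the tour between the first and last visits to $x$. Its first and last spokes both have tip $x$. *Pruning* at $x$ deletes this excursion and makes $x$ a leaf.

We place $y(t)$ on a spoke, at distance $r(t)$ from its target. A motion is *valid* if $r(t)$ never exceeds the length of the spoke, and the spoke only

- rotates at a rate of magnitude at most $\omega$, possibly zero, or
- is exchanged for another spoke with the same tip, at an instant when $y$ is at the tip.

In a valid motion, $\delta(y)=r$ and $y$ has speed at most $(r_v^2+r^2\omega^2)^{1/2}$.

In all our planners, the tip goes once around $C$ per lap and otherwise makes closed trips within the trees. Its polar angle about each target thus gains $2\pi$ per lap. The segment from $y$ to the tip contains no target, so the polar angles of $y$ tend to $+\infty$ as well.

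**Lemma 2.** *Schedule the excursion below a point $x$ of a possibly pruned tree, in either direction, on a time interval $J$. Suppose that $r\le\delta(x)$ on $J$, and that $r\ge\delta(z)$ at the scheduled time of each leaf $z$. Then there is a valid motion on $J$ from the initial spoke to the final spoke. It depends only on $r|_J$, and its tip stays at or below $x$.*

**Proof.** For $z$ at or below $x$, let $J(z)$ be the scheduled interval of its excursion, and set
$$f(z)=\max_{J(z)}r-\delta(z).$$
Then $f(x)\le0$, and $f\ge0$ at the leaves.

Along a path from $x$ to a leaf, $f$ is continuous except just after a branch point. There $J(z)$ shrinks, so $f$ can only jump down. Hence the path has a first point with $f\ge0$, and $f=0$ there. Call it a stopping point. There are finitely many stopping points, their intervals are disjoint, and every leaf is at or below one of them.

Outside these intervals, follow the tour. The current tip $z$ has $f(z)<0$, so $r(t)<\delta(z)$.

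On the interval of a stopping point $z$, hold its initial spoke until $r$ attains its maximum $\delta(z)$. At that instant $y=z$. Exchange the spoke for the final spoke of $z$, and hold that one until the interval ends. ∎

### 3.3 Comparison with the literature

The law of Dong, You and Song is reactive, whereas ours stores a map and loops ever more tightly. Its purpose is to show that the lower bounds below are tight. A bounded turning rate adds at most (3) to the error, and preserves encirclement when (3) is less than $r_-$.

Matveev et al. (2015) track moving level curves of smooth fields under regularity assumptions. The level curves of $\delta(x)-r(t)$ have corners and change topology, and the latter causes our lower bounds. Maheshwari et al. (2018) compute shortest paths among disks whose growth is known in advance. Here the robot must stay on the boundary of disks that grow and shrink online.

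Several ingredients are classical. Planning on the Voronoi diagram goes back to Ó'Dúnlaing and Yap (1985). Verifying a map at its vertices is an idea from geometric probing (Dobkin et al. 1986). The selection in Lemma 2 is a stopping-time argument of Calderón–Zygmund type.

## 4 Multi-target Encirclement with any Smooth Pattern

### 4.1 Achievable and unavoidable errors

Let $A=(r_+-r_-)/2$. This is the error of a robot that ignores the pattern and keeps the middle distance.

**Proposition 3.** *(a) Let $\tau_n=2\pi nr_+/\sqrt{v_c^2-r_v^2}$. For every group of at most $n$ targets, zero steady-state error is achievable if $\tau>\tau_n$, and for all $\tau\ge0$,*
$$E(P,\tau)\le\min\{A,\ r_v(\tau_n-\tau)_+\}.$$
*(b) If $r_+\le2r_-$ and $n\ge35$, there is a group of at most $n$ targets such that, for all $r_v$, $r_a$ and $\tau$,*
$$E(P,\tau)\ge\min\Big\{A,\ r_v\Big(\frac{(n-34)r_-}{2v_c}-\tau-\frac{6r_v}{r_a}\Big)\Big\}.$$

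In the setting of (b), $E(P,\tau)=A$ once $n$ is large, however small $r_v$ and $r_a$ are.

The two bounds also match in order. Suppose that $r_+\le2r_-$, $\tau=0$, $r_v\le v_c/2$ and $n\ge68+24v_cr_v/(r_ar_-)$. Then the worst error over groups of at most $n$ targets lies between $\min\{A,nr_-r_v/(4v_c)\}$ and $\min\{A,15nr_-r_v/v_c\}$.

### 4.2 Proof of Proposition 3

A *fence* is a simple curve from a target to infinity, made of finitely many segments and a ray. On its complement, the polar angle about that target has a bounded continuous branch. A robot that eventually avoids a fence therefore does not encircle the group.

The next lemma gives all our lower bounds. It uses only that $\|\dot p\|\le v_c$ and that $p|_{[0,t]}$ is determined by the pattern up to time $t+\tau$.

**Lemma 4.** *Let $b>0$, $[\rho-b,\rho+b]\subset[r_-,r_+]$ and $B=\{|\delta-\rho|\le2b\}$. Suppose that a fence meets $B$ in the union of two closed sets $M$ and $F$ such that*

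*(i) $\delta\ge\rho$ on $M$;*

*(ii) every path in $B$ from $F$ to $M\cup\Omega_\rho$ has length at least $D$.*

*If $b<r_v(D/v_c-\tau-6r_v/r_a)$, then $E(P,\tau)\ge b$.*

**Proof.** Fix a controller that encircles $P$, and an initial state.

*Smoothing.* Put $\Delta=3r_v/r_a$ and $h=\tau+2\Delta$. Choose a smooth $\psi\ge0$ supported in $[\tau+\Delta,h]$, with $\int\psi=1$ and $\int|\dot\psi|\le3/\Delta$. If $w:\mathbb R\to[\rho-b,\rho+b]$ is $r_v$-Lipschitz, then $r=\psi*w$ is a pattern.

The trajectory up to time $t$ depends only on $w$ up to time $t-\Delta$. By induction over intervals of length $\Delta$, we may therefore define $w(t)$ from the trajectory up to time $t$.

*Choice of $w$.* For $x\in B$, let $s(x)$ be the smaller of $D$ and the infimal length of a path in $B$ from $x$ to $M$. Then $s=0$ on $M$ and $s=D$ on $F$. While the robot is in $B$, the function $s(p(t))$ is $v_c$-Lipschitz.

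Set $w=\rho-b$ for $t\le0$, and proceed in rounds. A round starts at a time $t_0$ with $w(t_0)=\rho-b$, and ends as soon as $|d-r|\ge b$. Then $w$ returns linearly to $\rho-b$ in time $2b/r_v$, and the next round starts.

During a round the robot is in $B$. We set
$$w(t)=\rho-b+\min\big\{b,\ r_v(t-t_0),\ r_v\big(s(p(t))/v_c-h\big)_+\big\}\tag{5}$$
until the first time $t_1\ge t_0+b/r_v+h$ with $p(t_1)\in F$. The hypothesis on $b$ gives $w(t_1)=\rho$. Afterwards we set
$$w(t)=\min\{\rho+b,\ \rho+r_v(t-t_1)\}.$$

*Every round ends.* Suppose that some round does not, so that $|d-r|<b$ forever.

If $t_1$ never occurs, the robot eventually avoids $F$. If $p(t)\in M$ at some $t\ge t_0+h$, then $s(p)\le v_ch$ on $[t-h,t]$. By (5), $r(t)=\rho-b$ and so $d(t)<\rho$, contrary to (i). The robot thus eventually avoids the fence.

If $t_1$ occurs, then $r=\rho+b$, and hence $d>\rho$, from time $t_2=t_1+b/r_v+h$ on. Since $v_c(t_2-t_1)<D$, condition (ii) gives $p(t_2)\notin\Omega_\rho$. The robot stays forever in a bounded component of $\{\delta>\rho\}$. It then avoids the rightward ray from a rightmost target, which is a fence.

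Both cases contradict encirclement. Hence $|d-r|\ge b$ at arbitrarily large times. ∎

*Proof of Proposition 3.* (a) For $\tau>\tau_n$, take $\omega=2\pi n/\tau$. A lap lasts $\tau$, and valid motions have speed at most $(r_v^2+r_+^2\omega^2)^{1/2}<v_c$. Follow the tour along $C$ and apply Lemma 2 at the root of each tree. Its hypotheses hold because $\delta>r_+$ at the roots and $\delta<r_-$ at the leaves. This is an exact planner with preview $\tau$.

Lemma 1 and (4) give the bound $r_v(\tau_n-\tau)_+$. Running the planner on the constant $(r_-+r_+)/2$ gives the bound $A$.

(b) Let $\rho=(r_-+r_+)/2$, $0<b\le A$ and $L=(n-2)r_-/2-4r_+$. Note that $L>4r_+$. Let the *wall* be the boundary of the rectangle $[0,L]\times[-2r_+,2r_+]$ without the mouth $\{0\}\times(-\rho,\rho)$. Its length is less than $(n-2)r_-$.

Place $n$ or $n-1$ targets, whichever number is odd, evenly along the wall from end to end. Their spacing is less than $r_-$, and one of them is at $(L,0)$. On $B$ we have $r_-/2\le\delta<2r_+$, so $B$ misses the wall. On the boundary of the rectangle $\delta\le\rho$, so $\Omega_\rho$ lies outside it.

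Take the fence $\{(x,0):x\le L\}$, on which $\delta\ge\min\{|x|,L-x,2r_+\}$. It meets $B$ in a set $M$ with $|x|\le2r_+$ and a set $F$ with $x\ge L-2r_+$. Every wall point is at distance at least $\rho$ from $M$, so (i) holds. A path in $B$ can leave the rectangle only through the mouth, so (ii) holds with
$$D=L-4r_+\ge(n-34)r_-/2.$$
Lemma 4 completes the proof. ∎

## 5 The Preview Threshold for Slow Patterns

### 5.1 Threshold and optimal error

Call a group *generic* if its pairwise distances are distinct and differ from $2r_-$ and $2r_+$.

Let $m$ be the midpoint of two targets at distance $2\rho$, where $r_-<\rho<r_+$. We call $m$ a *gate of radius* $\rho$ if all other targets are farther than $\rho$ from $m$, and $m\in\partial\Omega_\rho$.

Near a gate, $\{\delta>\rho\}$ consists of two cusps. By Lemma 6 below, one of them belongs to a bounded component of this set, the *pocket* of $m$. Let $\Lambda(P)$ be the largest perimeter of a pocket, or zero if there is no gate, and set
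$$T:=\frac{\Lambda(P)}{2v_c}.$$

**Proposition 5.** *Fix a generic group $P$, a bound $r_a>0$ and a preview $\tau\ge0$.*

*(a) If $\tau>T$, zero steady-state error is achievable for all sufficiently small $r_v$.*

*(b) If $\tau\le T$, then*
$$E(P,\tau)=r_v(T-\tau)+o(r_v)\qquad\text{as }r_v\to0.$$
*In particular, if $\tau<T$, then $E(P,\tau)>0$ for every $r_v>0$.*

Thus, to first order, nothing improves on delaying the pattern by the missing preview.

### 5.2 Proof of Proposition 5

Lemma 6 describes the pockets, Lemma 7 gives the lower bound, and Lemma 8 constructs the planner.

**Lemma 6.** *At a gate $m$ of radius $\rho$, one cusp lies in $\Omega_\rho$ and the other in a bounded component $G$ of $\{\delta>\rho\}$. The boundary $\partial G$ is a Jordan curve. The set $\partial G\setminus\{m\}$ is open in $Z=\{\delta=\rho\}$ and disjoint from $\overline\Omega_\rho$.*

**Proof.** Join the two targets by their segment and by their path in the spanning tree. The resulting closed curve lies in $\{\delta\le\rho\}$ and passes through $m$ once. Its winding numbers about the two cusps differ, so the cusps lie in different components. One of these is $\Omega_\rho$.

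Let $x\in\partial G\setminus\{m\}$, and consider the unit vectors from its nearest targets to $x$. By genericity, no two are opposite. The origin is not interior to their convex hull, for then $x$ would be a strict local maximum of $\delta$. Hence they lie in an open half-plane.

By the implicit function theorem, $Z$ is a Lipschitz graph near $x$, and $\{\delta>\rho\}$ is the connected region on one side of it. This region belongs to $G$, which proves the last assertion.

Near $m$, the set $\partial G$ consists of two arcs. So $\partial G$ is a compact one-dimensional manifold. It is connected because $G$ is a complementary component of the connected compact set $\{\delta\le\rho\}$. ∎

**Lemma 7.** *If $\tau<T$, then $\liminf_{r_v\to0}E(P,\tau)/r_v\ge T-\tau$.*

**Proof.** Take a gate $m$ whose pocket $G$ has perimeter $\Lambda$. Let $q\in\partial G$ be halfway around from $m$. Draw a fence from a target nearest to $q$ straight to $q$, then through $G$ to $m$, and then through $\Omega_\rho$ to infinity.

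On this fence, $\delta=\rho$ only at $q$ and $m$, and $\delta\ge\rho$ beyond $q$. For small $b$, the fence therefore meets $B$ in closed sets $F$ and $M$ that shrink to $q$ and $m$ as $b\to0$. Condition (i) of Lemma 4 holds.

Fix $D$ with $v_c\tau<D<\Lambda/2$. We claim that (ii) holds for small $b$. Otherwise the Arzelà–Ascoli theorem gives a path in $Z$, of length at most $D$, from $q$ to $\overline\Omega_\rho$. By Lemma 6, this path must reach $m$ and must stay in $\partial G$ until it does. Its length is then at least $\Lambda/2$, a contradiction.

Now fix $0<c<D/v_c-\tau$. For small $r_v$, Lemma 4 applies with $b=cr_v$. Let $c\to D/v_c-\tau$ and then $D\to\Lambda/2$. ∎

**Lemma 8.** *If $\tau>T$, there is an exact planner with preview $\tau$ for all sufficiently small $r_v$.*

**Proof.** *Parameters.* Choose $v<v_c$ with $\Lambda/(2v)<\tau$. Take $0<\kappa<r_-$ so small that the following hold.

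- The half-distances between targets and the numbers $r_\pm$ differ pairwise by more than $2\kappa$.
- For each gate, of radius $\rho$ say, $\delta>\rho+2\kappa$ at both ends of its clipped Voronoi edge.

At the start of a lap, let $\ell$ be the current value of $r$. Set $I=[\ell-\kappa,\ell+\kappa]$ and $\omega=v/(\ell+\kappa)$.

Let $\gamma>0$ bound, uniformly in $\ell$, the time per lap for which the tip of the tour is in a tree and has $\delta\in I$. For an edge whose line is at distance $a$ from the target, a spoke of length $\delta$ makes the angle $\arccos(a/\delta)$ with the normal. This angle is uniformly continuous in $\delta$, so we can let $\gamma\to0$ as $\kappa\to0$. We may therefore assume that
$$\frac{\Lambda}{2v}\Big(1+\frac{2\kappa}{r_-}\Big)+4\gamma\le\tau.\tag{6}$$

The lap constructed below lasts at most $2\pi n/\omega+4\gamma$. For small $r_v$, the pattern stays in $I$ for that long, and valid motions have speed at most $(v^2+r_v^2)^{1/2}<v_c$.

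Prune every root-to-leaf path at its first point with $\delta=\ell-\kappa$. The leaf hypothesis of Lemma 2 then holds throughout the lap. Call the first point of a path with $\delta=\ell+\kappa$ an *entrance*. The tour is valid outside the excursions below entrances, so it remains to treat these.

*Structure below an entrance $x$.* At a Voronoi vertex, consider the edge between two consecutive nearest targets whose directions differ by an angle $g$. The function $\delta$ has derivative $-\cos(g/2)$ along this edge. At most one such angle is $\pi$ or more, so $\delta$ cannot have a local minimum at a vertex along a path through it.

Every interior local minimum along a path is therefore the midpoint of two targets, lying inside their Voronoi edge. By the choice of $\kappa$, at most one such point $m$ has $\rho:=\delta(m)\in I$.

Suppose first that no such point lies at or below $x$, other than as a leaf. Then $\delta$ decreases along every path below $x$, and the excursion lasts at most $\gamma\le\tau$. We apply Lemma 2.

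Otherwise, $\delta>\rho$ on the path from $C$ up to $m$, so $m$ is a gate. It lies on the same edge as $x$. Every path below $m$ runs in the pocket $G$ until $\delta$ first returns to $\rho$, and $\delta$ decreases after this *return point*.

Each spoke with its tip in $G$ crosses $\partial G$ at distance $\rho$ from its target, and distinct spokes cross at distinct points. These spokes thus sweep a total angle of at most $\Lambda/\rho$. All other tips at or below $x$ have $\delta\in I$. The excursion below $x$ hence has duration $W\le\Lambda/(\rho\omega)+\gamma$, and (6) gives
$$W/2+3\gamma\le\tau.\tag{7}$$

*Two maneuvers.* If $r(t_*)\ge\rho$, we can *cross at* $t_*$. To do so, prune at $m$, schedule this leaf at time $t_*$, and apply Lemma 2. This leads from the first to the last spoke of $x$ within $[t_*-\gamma,t_*+\gamma]$.

Next, the excursions below return points last at most $\gamma$. So we can divide the excursion below $x$ at times $0=s_0<\dots<s_N=W$, with gaps at most $\gamma$, without splitting any of them. While $r<\rho$, we can *step* between consecutive division points in either direction. We use Lemma 2 below the return points, and elsewhere the tip has $\delta\ge\rho$.

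Each maneuver needs preview at most $\gamma$.

*Decision rule.* Suppose that we arrive at $x$ at time $t_0-\gamma$. Let $t_*\in[t_0,\infty]$ be the first time from $t_0$ on with $r\ge\rho$, and put $\tau_1=W/2+2\gamma$.

By (7), we know on arrival whether $t_*\le t_0+\tau_1$. If so, hold the first spoke and cross at $t_*$.

If not, start stepping forward at time $t_0$. On reaching each $s_k\le W/2$, test whether $t_*\le t_0+s_k+\tau_1$. There are two cases.

- The test first succeeds at $s_k$. The previous test gives
$$t_*>t_0+s_{k-1}+\tau_1\ge t_0+2s_k+\gamma.$$
Step back to the first spoke, arriving at time $t_0+2s_k$. Hold it, and cross at $t_*$.
- The test never succeeds. The last test has $s_k>W/2-\gamma$, so $t_*>t_0+W$. Step forward to the end.

All steps take place before $t_*$, so they are valid. The passage lasts at most $W+4\gamma$, and at most one entrance per lap is of this kind. This proves the stated bound on the duration of a lap. ∎

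*Proof of Proposition 5.* Part (a) follows from Lemmas 8 and 1. For (b), Lemma 8 and (4) give $\limsup_{r_v\to0}E(P,\tau)/r_v\le\tau'-\tau$ for every $\tau'>T$. Lemma 7 gives the matching lower bound. The last assertion holds because $E$ is nondecreasing in $r_v$. ∎

## 6 Examples

### 6.1 Three targets

A group of one or two targets has no gate, but three targets can have one. Take $v_c=0.5$ m/s and $r_\pm=10\pm1.8$ m, values used in a simulation of Dong, You and Song. Place the targets at the vertices of a triangle with sides $20$, $16$ and $15$ m.

The triangle is acute, and the midpoint of its longest side is a gate of radius $10$ m. The pocket is bounded by three arcs. Subtracting the covered angles from the angle sum of the triangle gives
$$\Lambda=10\,(\pi-2\arccos0.8-2\arccos0.75)\approx4.09\text{ m}.$$
Thus $T\approx4.09$ s. Every controller without preview, whatever its gains, either fails to encircle this group or has a worst-case steady-state error of at least $(T-o(1))\,r_v$.

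### 6.2 Groups with the longest pockets

**Proposition 9.** *The supremum $\Lambda_n$ of $\Lambda(P)$ over generic groups of at most $n$ targets satisfies*
$$2\pi r_-(\lfloor\sqrt n\rfloor-1)^2\le\Lambda_n\le2\pi r_-(n-1).$$
*Hence the worst preview threshold is $(1+o(1))\,\pi nr_-/v_c$ as $n\to\infty$.*

**Proof.** For the upper bound we use the classical argument for parallel sets (Sz.-Nagy 1959). The length $S(\ell)$ of $\{\delta=\ell\}$ is continuous in $\ell$. For all but finitely many $\ell\ge r_-$, the Gauss–Bonnet formula gives
$$S(\ell)=2\pi\chi\ell+\sum_j2\ell\arcsin(a_j/\ell).$$
Here $\chi\le1$ is the Euler characteristic of the connected union of disks, and $2a_j$ is the distance between the two targets that form the $j$th corner.

Each term of the sum decreases in $\ell$, so $S'\le2\pi$. Therefore
$$S(\rho)\le2\pi nr_-+2\pi(\rho-r_-).$$
The boundary of $\Omega_\rho$ has length at least $2\pi\rho$ and meets the boundary of the pocket only at the gate. Subtracting gives the upper bound.

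For the lower bound, let $k=\lfloor\sqrt n\rfloor\ge2$ and take a $k\times k$ square grid of spacing $2r_-$. Choose a spanning tree of the grid that contains all boundary edges except one edge $e$. Give weight $-1$ to the tree edges, weight $1$ to $e$, and weight $2$ to the other edges.

Shift the points horizontally within each row and vertically within each column, so that an edge of weight $\sigma$ has length $2r_-(1+\sigma\varepsilon)+O(\varepsilon^2)$. For small $\varepsilon$, a further perturbation of order $\varepsilon^2$ gives a generic group.

At the radius $\rho=|e|/2$, two disks meet only along a tree edge or along $e$, and the midpoint of $e$ is a gate. The $(k-1)^2$ grid squares are connected to one another across the edges of weight $2$. Their uncovered central parts therefore all belong to the pocket. Each contributes four arcs, which tend to quarter circles of radius $r_-$ as $\varepsilon\to0$. ∎

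## 7 Conclusions

For one target, the current reference and two of its derivatives suffice for zero steady-state error. For a connected group of stationary targets, this can fail for every deterministic causal controller. In an exact model with unrestricted turning, a preview linear in the number of targets restores zero range error. For generic groups and slow patterns, the longest pocket determines both the exact preview threshold and the first-order error below it. The exact threshold at a fixed pattern speed, and the effect of measurement noise, remain open.

## References

Cao, Y. (2015). UAV circumnavigating an unknown target under a GPS-denied environment with range-only measurements. *Automatica* 55, 150–158.

Dobkin, D., Edelsbrunner, H. & Yap, C. K. (1986). Probing convex polytopes. *Proc. 18th ACM Symposium on Theory of Computing*.

Dong, F., You, K. & Song, S. (2019). Target encirclement with any smooth pattern using range-only measurements. arXiv:1906.07416.

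Dong, F., You, K., Xie, L. & Hu, Q. (2020). Coordinate-free circumnavigation of a moving target via a PD-like controller. arXiv:2002.06507.

Maheshwari, A., Nouri, A. & Sack, J.-R. (2018). Time-dependent shortest path queries among growing discs. arXiv:1808.01984.

Matveev, A. S., Hoy, M. C., Ovchinnikov, K. S., Anisimov, A. M. & Savkin, A. V. (2015). Proofs of technical results justifying and illustrating an algorithm of navigation for monitoring unsteady environmental boundaries. arXiv:1504.01977.

Matveev, A. S., Semakova, A. A. & Savkin, A. V. (2017). Tight circumnavigation of multiple moving targets based on a new method of tracking environmental boundaries. *Automatica* 79, 52–60.

Matveev, A. S., Teimoori, H. & Savkin, A. V. (2011). Range-only measurements based target following for wheeled mobile robots. *Automatica* 47, 177–184.

Ó'Dúnlaing, C. & Yap, C. K. (1985). A "retraction" method for planning the motion of a disc. *Journal of Algorithms* 6, 104–111.

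Singh, S., Singh, A., Tiwari, A., Briñón-Arranz, L. & Fujisawa, K. (2026). Safe circumnavigation on heterogeneous orbits: A range-only HOCBF-QP framework for nonholonomic multi-agent systems. arXiv:2611.09112.

Sz.-Nagy, B. (1959). Über Parallelmengen nichtkonvexer ebener Bereiche. *Acta Scientiarum Mathematicarum (Szeged)* 20, 36–47.
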